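# Mean-Field Stability of Excitatory Networks of Stochastic Spiking Neurons with a Rational Firing Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa, Brochini and Kinouchi adopted the rational firing function $\Phi(V)=\Gamma V/(1+\Gamma V)$ partly because it removes the cycles of period two that a saturating function produces in a homogeneous network. Here we ask how far this protection extends. We study the mean-field equations of strongly connected excitatory networks of finitely many populations, with zero threshold, fixed gains, and arbitrary weights, delays and constant nonnegative inputs. For every leakage factor $0<\mu<1$, the active stationary state, when it exists, is unique and locally exponentially stable. For $\mu\le1/2$ it attracts every initially active solution, except in periodic networks with $\mu=0$ and no input. For $\mu=0$ we also determine all continuous, nondecreasing, nonsaturating firing functions with $\Phi(0)=0$ that exclude oscillations in every network with positive inputs. The rational function is the largest of them with a given slope at the origin. Global convergence of general networks with $\mu>1/2$ is left open.

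## 1. Introduction

A large network of spiking neurons may fire at a constant rate or develop a collective rhythm. Excitation alone can produce rhythms, because the reset after a spike acts as a delayed negative feedback. The stationary state is often unstable when the noise is weak, and transmission delays strongly affect its stability [1].

Discrete-time stochastic neurons [2] give a simple setting for this problem. Brochini *et al.* [3] found cycles of period two with a linear saturating firing function. Costa, Brochini and Kinouchi [4] replaced it by the rational function, noted that this avoids the cycles, and went on to study oscillations caused by dynamic gains. For one population with $\mu=0$, stability at fixed gain can be read from a one-dimensional map [5]. For $\mu>0$ the dynamics is infinite-dimensional.

Rigorous results for excitatory neurons with escape noise mostly concern one population in continuous time. Convergence is known without leakage [6], at weak coupling [7], and for a saturating rate at sufficiently strong coupling [8]. Cormier [9] reduced local stability to the location of the zeros of a holomorphic function. His explicit sufficient condition excludes leaky neurons that cannot fire at the reset potential. Convergence at arbitrary coupling has recently been proved for an inhibitory population with diffusive noise [10].

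It is natural to think that the rational function works only because it does not saturate, and that heterogeneous weights or delays would bring the oscillations back. Here we show that it has a stronger property: a population of rational neurons does not amplify relative modulations of its input. We prove this for small modulations at every $\mu<1$, and for modulations of any size at $\mu\le1/2$. Stability then follows with no restriction on coupling strengths or delays. We also show that the property is borderline. At $\mu=0$, two populations can oscillate if $\Phi$ is $1-e^{-V}$, $\tanh V$, or the rational function with any positive threshold.

## 2. The model

We consider finitely many populations $a,b,\dots$, each of infinite size. A neuron with potential $V$ at time $t$ fires with probability $\Phi(V)$. If it fires, its next potential is $0$. Otherwise it is $\mu V+J_a[t]$, where $0\le\mu<1$. This is the timing of the mean-field equations in [4].

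Each population may have its own fixed gain $\Gamma_a>0$, which we absorb by measuring its potentials in units of $1/\Gamma_a$. Except in Section 4.2,
$$\Phi(V)=\frac{V}{1+V}=Vq(V),\qquad q(V)=1-\Phi(V)=\frac1{1+V}.\tag{1}$$
Let $p_a[t]$ be the distribution of potentials. The activity and the input are
$$\rho_a[t]=\int\Phi\,dp_a[t],\qquad J_a[t]=I_a+\sum_bW_{ab}\,\rho_b[t-d_{ab}].\tag{2}$$
Here $I_a\ge0$, the delays are integers $0\le d_{ab}\le\bar d$, and $W\ne0$ is a nonnegative irreducible matrix. The distributions evolve by
$$\int g\,dp_a[t+1]=\int Q_{J_a[t]}\,g\;dp_a[t],\qquad Q_Jg(V)=\Phi(V)g(0)+q(V)g(\mu V+J).\tag{3}$$
The fixed-gain model of [4] has one population and no delay.

We take initial potentials in $[0,L]$, where $L$ is any number with $(1-\mu)L\ge I_a+\sum_bW_{ab}$ for all $a$. They then remain in $[0,L]$. The state consists of the $p_a[t]$ and the previous $\bar d$ activities. Distributions are compared in the Wasserstein distance
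$$\|p-p'\|=\sup_{|g'|\le1}\int g\,d(p-p').$$
The state space is compact and the dynamics is continuous.

We write $\rho_a^+$ and $\rho_a^-$ for the upper and lower limits of $\rho_a[t]$ as $t\to\infty$. A *limit solution* is a solution on all of $\mathbb Z$ obtained as a limit of time shifts tending to infinity. On every limit solution $\rho_a^-\le\rho_a[t]\le\rho_a^+$. By compactness, each bound is attained on some limit solution.

Let $\Lambda$ be the Perron eigenvalue of $W$, with positive left and right eigenvectors $u$ and $v$. The network is in the *silent phase* if $I=0$ and $\Lambda\le1-\mu$, and in the *active phase* otherwise.

Finally, draw an edge $b\to a$ of length $1+d_{ab}$ whenever $W_{ab}>0$. The *period* $P$ is the greatest common divisor of the cycle lengths. We call the network *degenerate* if $\mu=0$, $I=0$ and $P>1$.

## 3. Mean-field calculations

In this section we consider one population with a prescribed input and drop its index. Since $Vq(V)=\Phi(V)$, Eq. (3) gives
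$$\int V\,dp[t+1]=\mu\rho[t]+J[t](1-\rho[t]).\tag{4}$$
Also, $\Phi(y)-\Phi(x)=(y-x)q(x)q(y)$. So, for any number $J\ge0$,
$$(1+J)\int\Phi(J+\mu V)\,q(V)\,dp[t]=J(1-\rho[t])+\mu\int q(J+\mu V)\,\Phi(V)\,dp[t].\tag{5}$$
The integral on the left increases with $J$ and equals $\rho[t+1]$ at $J=J[t]$. In the network, this implies
$$\rho[t+1]\ge q(L)^2\,(J[t]+\mu\rho[t]).\tag{6}$$

A neuron has *age* $k$ at time $t$ if it last fired at $t-k-1$. Put $G_k=1+\mu+\dots+\mu^{k-1}$, with $G_0=0$. For a constant input $J>0$, the stationary distribution has mass $f(J)S_k$ at the potential $U_k$ [3,4], where
$$U_k=JG_k,\qquad S_k=S_k(J)=\prod_{i<k}q(U_i),\qquad f(J)=\Big(\sum_{k\ge0}S_k\Big)^{-1}.$$
The activity is $f(J)$, and we set $f(0)=0$. The age at firing has distribution
$$\pi_k=S_k-S_{k+1}=S_k\Phi(U_k)=U_kS_{k+1},\qquad k\ge1.$$
Since $S_0=S_1=1$,
$$\frac J{f(J)}=2J+\sum_{k\ge1}\frac{\pi_k}{G_k}.\tag{7}$$
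The tails $S_k$ of $\pi$ decrease with $J$ and tend to $1$ as $J\to0$. Therefore $f$ is continuous and increasing, while $f(J)/J$ decreases strictly from the limit $1/(1-\mu)$ at $J=0$.

Now consider a solution on all of $\mathbb Z$ with $0<m\le J[t]\le M$, and fix $t$. The fraction of neurons that did not fire in the last $k$ steps is at most $q(m)^{k-1}$, so all the mass has finite age.

For a neuron of age $k$, let $V_{k,i}\in[mG_i,MG_i]$ be the potential that it had at age $i\le k$. Write $V_k=V_{k,k}$ and $s_k=\prod_{i<k}q(V_{k,i})$. Then
$$\sum_{k\ge0}\rho[t-k-1]\,s_k=1,\qquad\rho[t]=\sum_{k\ge1}\rho[t-k-1]\,s_k\Phi(V_k).\tag{8}$$

**Lemma 1.** *For $k\ge1$ there is $\theta_k\in[m,M]$ such that*
$$J[t-k-1]\,s_k\Phi(V_k)=\theta_k(s_k-s_{k+1}).$$
*If $\theta_k=M$ then $V_k=MG_k$, and if $\theta_k=m$ then $V_k=mG_k$.*

*Proof.* Put $J=J[t-k-1]$. Since $V_{k+1,i+1}=V_{k,i}+\mu^iJ$,
$$\frac{s_{k+1}}{s_k}=\prod_{i<k}\big(1+\mu^iJq(V_{k,i})\big)^{-1}.$$
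This lies between $r_m(J)$ and $r_M(J)$, where $r_c(x)=\prod_{i<k}(1+\mu^ixq(cG_i))^{-1}$.

The function $r_c$ is log-convex, hence convex. We have $r_c(0)=1$, and the product telescopes at $x=c$ to give $r_c(c)=q(cG_k)$. Concavity of $1-r_c$ and $m\le J\le M$ now give
$$\frac JM\,\Phi(MG_k)\le1-\frac{s_{k+1}}{s_k}\le\frac Jm\,\Phi(mG_k).$$
Both claims follow from $mG_k\le V_k\le MG_k$. ∎

The activity is therefore an average,
$$\rho[t]=\sum_{k\ge1}(s_k-s_{k+1})\,\omega_k,\qquad\omega_k=\theta_k\frac{\rho[t-k-1]}{J[t-k-1]},\tag{9}$$
with positive weights that sum to one.

## 4. Results

### 4.1. Stability for the rational $\Phi(V)$

**Theorem 1.** *Consider the network (1)–(3).*

*(a) In the silent phase, every solution converges to the silent state. In the active phase, there is exactly one stationary state with nonzero activity, and all its activities $\rho_a^*$ are positive.*

*Assume from now on that the network is in the active phase.*

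*(b) If $0<\mu<1$, this state is locally exponentially stable.*

*(c) Suppose that the network is not degenerate, and that either $\mu\le1/2$ or there is one population with no delay. Then every solution with $\rho[0]\ne0$ converges to this state.*

*(d) If the network is degenerate, some solution does not converge.*

#### 4.1.1. The phase transition

By Jensen's inequality and Eq. (4), $\rho_a[t+1]\le\Phi(\mu\rho_a[t]+J_a[t])$. In the silent phase, let $\ell=\max_a\rho_a^+/v_a$. At a maximizing population,
$$\ell v_a\le\Phi((\mu+\Lambda)\ell v_a)\le\Phi(\ell v_a).$$
So $\ell=0$, and the mean potentials tend to zero by Eq. (4).

Stationary states correspond to solutions of $\rho=f(I+W\rho)$, with $f$ applied to each component. In the active phase, iterate this increasing bounded map from $0$ if $I\ne0$, and from a small multiple of $v$ if $I=0$. The iterates increase to a nonzero fixed point. Every nonzero fixed point is positive, by irreducibility.

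If two positive fixed points satisfied $\lambda=\max_a\rho_a/\rho_a'>1$, we would have $\rho_a\le f(\lambda J_a')<\lambda\rho_a'$ for all $a$, a contradiction. This proves (a).

Below we use the relative deviations
$$x_a[t]=\frac{\rho_a[t]}{\rho_a^*}-1,\qquad\beta_a[t]=\frac{J_a[t]}{J_a^*}-1=\sum_bB_{ab}\,x_b[t-d_{ab}],\tag{10}$$
where $B_{ab}=W_{ab}\rho_b^*/J_a^*$. The row sums of $B$ are $1-I_a/J_a^*\le1$.

#### 4.1.2. The case with $0<\mu<1$: local stability

Let a population be stationary at input $J>0$, and change $J[0]$ alone. Its relative response and transfer function are
$$h_t=\frac{\partial\log\rho[t]}{\partial\log J[0]},\qquad H(z)=\sum_{t\ge1}h_tz^t.$$
The coefficients decay exponentially (Appendix A).

**Proposition 1.** *For $0<\mu<1$ and $J>0$, we have $|H(z)|<1$ on the closed unit disc.*

*Proof. Step 1: a formula for $H$.* The potential of a neuron of age $i\ge1$ at time $s$ has relative response $A_{i,s}=\mu^{s-1}/G_i$ if $1\le s\le i$, and zero otherwise. Differentiate the normalization in Eq. (8) at time $t+1$, using $d\log q=-\Phi\,d\log V$:
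$$\sum_{k\ge0}S_kh_{t-k}=\sum_{k\ge2}S_k\sum_{i=1}^{k-1}\Phi(U_i)\,A_{i,\,t+1-k+i}.$$
Define
$$S(z)=\sum_{k\ge0}S_kz^k,\qquad A_i(z)=\sum_sA_{i,s}z^s,\qquad T_k(z)=\sum_{n\ge0}\frac{S_{k+1+n}}{S_k}z^n.$$
These series converge for $|z|<1+J$, and
$$S(z)H(z)=\sum_{i\ge1}\pi_iA_i(z)T_i(z).\tag{11}$$
They also satisfy
$$(1+U_k)T_k=1+zT_{k+1},\qquad S=1+zT_0.\tag{12}$$
Since $|A_i|\le1$ on the disc, our aim is to prove there that
$$|S|\ge|T_1|\ge|T_2|\ge\cdots.\tag{13}$$

*Step 2: a continued fraction.* Let $e_{n,k}=U_{k+n}-U_k$, which is positive for $n\ge1$. Define divided differences by $D_{-1,k}=1$, $D_{0,k}=T_k$ and
$$D_{n,k}=\frac{D_{n-1,k}-D_{n-1,k+1}}{e_{n,k}},\qquad n\ge1.$$
For all $n,k\ge0$,
$$(1+U_k)D_{n,k}=D_{n-1,k+1}+z\mu^nD_{n,k+1}.\tag{14}$$
For $n=0$ this is Eq. (12). To pass from $n-1$ to $n$, subtract the identities at $k$ and $k+1$, and use $e_{1,k}+e_{n-1,k+1}=e_{n,k}$ and $e_{n,k+1}=\mu e_{n,k}$.

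Equation (14) shows that $D_{n,k}(0)>0$. Fix $k$. The ratios $y_n=D_{n,k+1}/D_{n,k}$ are then power series in $z$, and for $n\ge1$,
$$y_{n-1}=\frac{\zeta_n}{\zeta_n+e_{n,k}},\qquad\zeta_n=\frac{D_{n-1,k+1}}{D_{n,k}}=1+U_k-z\mu^ny_n.\tag{15}$$

Truncate this recursion by setting $y_N=0$. If $|z|\le1$ and $|y_n|\le1$, then $\operatorname{Re}\zeta_n\ge1-\mu>0$, so $|y_{n-1}|\le1$. All truncated functions are thus analytic and bounded by $1$ on the closed disc.

Because $y_n$ enters Eq. (15) multiplied by $z$, the truncated $y_n$ agrees with the true series modulo $z^{N-n}$. It therefore converges to the true $y_n$ throughout the open disc as $N\to\infty$, and $|y_n|\le1$ there. Since $T_{k+1}=y_0T_k$, we obtain $|T_{k+1}|\le|T_k|$.

*Step 3: the first inequality in Eq. (13).* Take $k=0$, so that $U_0=0$ and $e_{1,0}=J$. By Eqs. (12) and (15),
$$S=T_1+(1+z)(T_0-T_1)=T_1\Big(1+J\,\frac{1+z}{\zeta_1}\Big).$$
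It suffices to show that $\operatorname{Re}[(1+z)/\zeta_1]\ge0$.

For the truncated recursion on $|z|=1$, we claim that $\operatorname{Re}[(1+z)(1-y_n)]\ge0$. This holds for $n=N$. If it holds for some $n\geq 1$, then
$$\operatorname{Re}[(1+\bar z)\zeta_n]=(1-\mu^n)\operatorname{Re}(1+z)+\mu^n\operatorname{Re}[(1+z)(1-y_n)]\ge0.$$
Hence both $(1+z)/\zeta_n$ and $(1+z)/(\zeta_n+e_{n,0})$ have nonnegative real part. Since $1-y_{n-1}=e_{n,0}/(\zeta_n+e_{n,0})$, the claim holds for $n-1$.

The minimum principle extends $\operatorname{Re}[(1+z)/\zeta_1]\ge0$ from the circle to the disc, and we let $N\to\infty$. This proves Eq. (13) on the open disc, and by continuity on its closure.

*Step 4: strictness.* If $S(z)=0$, then Eq. (13) gives $T_1(z)=T_2(z)=0$, contrary to Eq. (12). So we may divide Eq. (11) by $S$, and each factor $A_iT_i/S$ has modulus at most $1$. For $z\ne1$,
$$|A_2(z)|=|z|\,\frac{|1+\mu z|}{1+\mu}<1.$$
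For $z=1$, we have $T_1<2+T_1=S$. Thus $|H|<1$. ∎

By Eq. (10), the linearized feedback of the whole network is the matrix
$$\mathcal M_{ab}(z)=H_a(z)\,B_{ab}\,z^{d_{ab}}.\tag{16}$$
Its absolute row sums are smaller than $1$ on the closed disc, so $1-\mathcal M(z)$ is invertible there. Appendix A deduces nonlinear stability, which proves (b).

#### 4.1.3. The case with $0<\mu\le1/2$: global convergence

Call the ratio between the largest and smallest values of a signal its *contrast*. The next result says that the output of a population cannot have as much contrast as a nonconstant input.

**Proposition 2.** *Let $0<\mu\le1/2$, $0<m<M$ and $\chi>0$. Consider one-population solutions on $\mathbb Z$ with $J[t]\in[m,M]$ and $\rho[t]\in[\chi m,\chi M]$. It is impossible that one such solution attains $\chi M$ and one attains $\chi m$.*

*Proof.* Suppose that $\rho[1]=\chi M$ and $\rho'[1]=\chi m$, and put $C=M/m$. Let $K$ and $K'$ be the ages of a neuron that fires at time $0$ in the two solutions. We first show that
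$$|\Pr(K\ge k)-\Pr(K'\ge k)|\le2(C-1),\qquad k\ge2.\tag{17}$$

By Eq. (9), $\Pr(K=k)$ is proportional to $(s_k-s_{k+1})\omega_k$, and any two $\omega_k$ differ by a factor of at most $C^3$. The log-odds of $\Pr(K\ge k)$ and of $s_k$ therefore differ by at most $3\log C$. The logistic function has slope at most $1/4$, so
$$|\Pr(K\ge k)-s_k|\le\tfrac34\log C.$$
The same holds for $K'$ and $s_k'$.

Both $s_k$ and $s_k'$ lie in $[S_k(M),S_k(m)]$, and Bernoulli's inequality gives $S_k(M)\ge S_k(m)^C$. For $0<s\le1$,
$$s-s^C\le(C-1)\,s\log(1/s)\le(C-1)/e.$$
Adding the three errors proves Eq. (17), because $3/2+1/e<2$.

Now put $g(k)=q(M+\mu mG_k)$, $\kappa=\mathbb E\,g(K)$ and $\kappa'=\mathbb E\,g(K')$. Since $\mu\le1/2$, we have $\mu G_k\le1$ and hence $m+\mu MG_k\le M+\mu mG_k$. Thus
$$q(M+\mu V_k)\le g(k)\le q(m+\mu V_k').$$
Write $\rho[0]=\chi X$ and $\rho'[0]=\chi Y$, with $X,Y\in[m,M]$. Applying Eq. (5) with $J=M$ and with $J=m$ gives
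$$(1+M)\chi M\le M(1-\chi X)+\mu\kappa\chi X,$$
$$(1+m)\chi m\ge m(1-\chi Y)+\mu\kappa'\chi Y.$$
Divide by $\chi M$ and $\chi m$, respectively, and subtract:
$$M-m+X-Y\le\mu\Big(\kappa\frac XM-\kappa'\frac Ym\Big).\tag{18}$$

The function $g$ is decreasing, and
$$g(1)-g(\infty)=\frac{\mu^2m}{1-\mu}\,g(1)g(\infty)\le\frac m2\,q(M)\,\kappa'.$$
Summation by parts and Eq. (17) give $\kappa-\kappa'\le(M-m)q(M)\kappa'$. In particular,
$$\kappa\le C\kappa',\qquad\kappa-\kappa'<M-m.$$

With $\kappa,\kappa'$ fixed, Eq. (18) is affine in $(X,Y)$, so it must hold at some corner of $[m,M]^2$. At $(m,M)$, its left side is zero and its right side is $\mu(\kappa/C-C\kappa')<0$. At the other three corners, its left side is at least $M-m$ and its right side is at most $\mu(\kappa-\kappa')<M-m$. This is a contradiction. ∎

Return to the network. Appendix B shows that all $\rho_a^-$ are positive. Suppose that $C=\max_b\rho_b^+/\rho_b^-$ exceeds $1$, and let $a$ attain the maximum. Set
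$$m=I_a+\sum_bW_{ab}\rho_b^-,\qquad M=Cm,\qquad\chi=\rho_a^-/m.$$
On every limit solution, $J_a\in[m,M]$ and $\rho_a\in[\chi m,\chi M]$. Both ends of the second interval are attained, contrary to Proposition 2.

So the activities converge to positive limits. By Section 3, every limit solution is then stationary, and by (a) it is the active state.

#### 4.1.4. The case with one population and no delay

Here we allow any $0<\mu<1$. Appendix B again gives $\rho^->0$. Put $m=I+W\rho^-$ and $M=I+W\rho^+$. The ratio $\rho/(I+W\rho)$ is nondecreasing in $\rho$, so on a limit solution the numbers in Eq. (9) satisfy
$$\frac{\theta_k}{m}\,\rho^-\le\omega_k\le\frac{\theta_k}{M}\,\rho^+.$$

Choose a limit solution with $\rho[0]=\rho^+$. Equation (9) forces $\theta_k=M$ for all $k$. By Lemma 1, $V_k=MG_k$ for all $k$, so $J[t]=M$ for all $t<0$. The past is stationary, and $\rho^+=f(I+W\rho^+)$. Hence $\rho^+=\rho^*$. The same argument gives $\rho^-=\rho^*$.

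#### 4.1.5. The case with $\mu=0$

Now $\rho_a[t+1]=\Phi(J_a[t])(1-\rho_a[t])$ and $\rho_a^*=J_a^*/(1+2J_a^*)$. Substitution gives the exact identity
$$x_a[t+1]=q(J_a[t])\,\beta_a[t]-\Phi(J_a[t])\,x_a[t].\tag{19}$$

We first check that a solution with $\rho[0]\ne0$ cannot tend to zero when $I=0$ and $\Lambda>1$. The quantity
$$Z[t]=\sum_au_a\rho_a[t]+\frac1\Lambda\sum_{a,b}u_aW_{ab}\sum_{j=1}^{d_{ab}}\rho_b[t-j]$$
is always positive, because Eq. (6) passes activity along every edge. Its increment is $\sum_au_a(\rho_a[t+1]-J_a[t]/\Lambda)$, which is nonnegative when all recent activities are small. So $Z[t]$ cannot tend to zero.

By Eq. (19), the maximum of $|x_a[t]|$ over all populations and $\bar d+1$ consecutive times is nonincreasing. Suppose that its limit $\ell$ is positive. Every limit solution then satisfies $|x|\le\ell$, with equality somewhere.

If $|x_a[t+1]|=\ell$, Eq. (19) forces $I_a=0$ and $x_b[t-d_{ab}]=x_a[t+1]$ for every edge $b\to a$. Following the edges backward shows that $I=0$, so a nondegenerate network has $P=1$. There are then walks of every sufficiently large length from each population to $a$. Hence all $x_b[s]$ have one common nonzero value at sufficiently early times.

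Equation (19) now gives $J_b[s]=0$ at those times, so the limit solution is silent. Since this holds for every limit solution, $\rho[t]\to0$, which we have excluded. Thus $\ell=0$, and (c) is proved.

In a degenerate network, start with one active population and no earlier activity. Each $\rho_a[t]$ vanishes outside one residue class modulo $P$. The activity does not tend to zero, so it cannot converge. This proves (d). ∎

### 4.2. Other firing functions with $\mu=0$

Let $\Phi:[0,\infty)\to[0,1)$ be continuous and nondecreasing, with $\Phi(0)=0$. Write $\psi=\Phi/(1-\Phi)$ for the odds of firing.

**Theorem 2.** *For $\mu=0$, the following are equivalent.*

*(i) In every network with all $I_a>0$, the activities converge from every initial state.*

*(ii) No network of two populations with positive inputs and no delay has a cycle of period two.*

*(iii) $\psi(V)/V$ is nonincreasing for $V>0$.*

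*If these conditions hold and $\Phi'(0)=\Gamma$, then $\Phi(V)\le\Gamma V/(1+\Gamma V)$ for all $V$.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails, so that $\psi(x)/x<\psi(y)/y$ for some $0<x<y$. Define
$$(r_x,r_y)=\frac{(\psi(x),\psi(y))}{1+\psi(x)+\psi(y)},\qquad w=\frac{y-x}{r_y-r_x},\qquad I=\frac{xr_y-yr_x}{r_y-r_x}.$$
Both $w$ and $I$ are positive, and
$$I+wr_x=x,\quad I+wr_y=y,\quad\Phi(x)(1-r_y)=r_x,\quad\Phi(y)(1-r_x)=r_y.$$
Two populations with mutual weight $w$, no self-coupling and input $I$ therefore alternate between $(r_x,r_y)$ and $(r_y,r_x)$. So (ii) implies (iii).

Assume (iii) and discard the trivial case $\Phi\equiv0$. Then $\psi(V)>0$ for $V>0$. Put $J_a^\pm=I_a+\sum_bW_{ab}\rho_b^\pm$. We have
$$\rho_a^+\le\Phi(J_a^+)(1-\rho_a^-),\qquad\rho_a^-\ge\Phi(J_a^-)(1-\rho_a^+)>0.$$
With $s=1-\rho_a^+-\rho_a^-$, these become $\rho_a^+\le\psi(J_a^+)s$ and $\rho_a^-\ge\psi(J_a^-)s$. The first shows that $s>0$. Therefore
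$$\frac{\rho_a^+}{\rho_a^-}\le\frac{\psi(J_a^+)}{\psi(J_a^-)}\le\frac{J_a^+}{J_a^-}.$$
If $C=\max_b\rho_b^+/\rho_b^-$ exceeded $1$, then $I_a>0$ would make the right side smaller than $C$ for every $a$, a contradiction. This proves (i).

Finally, (iii) and $\Phi'(0)=\Gamma$ give $\psi(V)\le\Gamma V$, which is the last assertion. ∎

The rational function is the equality case of (iii). The condition fails for $1-e^{-V}$, for $\tanh V$, and for the rational function with threshold $V_T>0$, whose odds are $\Gamma(V-V_T)_+$. The construction also applies to the linear saturating function, with $x$ and $y$ below saturation.

In these examples the stationary state itself can be unstable. Choose $J$ at which $\varepsilon=J\psi'(J)/\psi(J)>1$. In the two-population network above, set
$$\rho^*=\frac{\Phi(J)}{1+\Phi(J)},\qquad w=\frac{\vartheta J}{\rho^*},\qquad I=(1-\vartheta)J.$$
An antisymmetric perturbation has multiplier $-\Phi(J)-\vartheta\varepsilon(1-\Phi(J))$. This is smaller than $-1$ whenever $1/\varepsilon<\vartheta<1$.

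## 5. Discussion

The cycles in [3] appear when the firing probability reaches one. Theorem 2 shows that removing saturation is not enough once there are two populations. What matters at $\mu=0$ is whether the odds of firing grow faster than the potential.

Theorem 1 also bears on the oscillations in [4]. Take that fully connected network with $\mu=I=V_T=0$, and freeze the gains at any finite set of positive values. The resulting network has $P=1$, so its mean-field activity always converges. A static spread of gains cannot by itself sustain an oscillation.

For $\mu=0$ the equations describe a discrete-time SIS epidemic with recovery after one step. Related network models are known to converge when the time step is short [11], and can have unstable endemic states otherwise [12]. Our map is not order-preserving, because of the negative term in Eq. (19). That identity has the form of a consensus system with antagonistic links [13].

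Several of the methods are classical. The linearization in Step 1 of Proposition 1 follows the population approach of Gerstner [1], and Appendix A is a discrete counterpart of the linearized stability principle in [9]. The uniqueness argument is Krasnosel'skii's [14], and invariant regions are a standard tool for continued fractions [15]. The new ingredients are the two bounds on amplification, Propositions 1 and 2, which hold at every input strength, and the criterion in Theorem 2.

We have not proved global convergence for $1/2<\mu<1$ with several populations or delays. In that range Theorem 1 excludes a local instability, but not a separate attractor far from the stationary state. Extending Proposition 2 would close this gap. We also do not treat $\mu=1$, inhibition, dynamic gains or finite-size fluctuations.

## 6. Materials and Methods

All results are analytic. No proof uses simulation or numerical computation.

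## 7. Conclusion

With the zero-threshold rational firing function and $0<\mu<1$, no choice of excitatory weights, fixed gains, delays or constant nonnegative inputs destabilizes the active mean-field state of a strongly connected network. For $0<\mu\le1/2$, every initially active solution converges to it. At $\mu=0$, the rational function lies exactly on the boundary of the class of firing functions that exclude oscillations under positive inputs.

## Appendix A. From the transfer function to local stability

Fix a stationary input $J^*>0$, with distribution $p^*$ and activity $\rho^*$, and write $Q=Q_{J^*}$. From any potential, a neuron stays silent and then fires with probability at least $q(L)\Phi(J^*)$. Hence, with $\operatorname{osc}g=\max g-\min g$,
$$\operatorname{osc}Q^2g\le(1-q(L)\Phi(J^*))\operatorname{osc}g.$$
Differentiating $Qg(V)=g(0)+q(V)[g(\mu V+J^*)-g(0)]$ gives, in the supremum norm,
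$$\|(Qg)'\|\le\operatorname{osc}g+\mu\|g'\|,\qquad\|(Qg)''\|\le2\operatorname{osc}g+2\|g'\|+\mu^2\|g''\|.$$
So there is $\lambda<1$ such that $g_n=Q^ng$ satisfies
$$\|g_n'\|\lesssim\lambda^n\|g'\|,\qquad\|g_n''\|\lesssim\lambda^n(\|g'\|+\|g''\|).$$
Implied constants depend only on the network and on $L$. In particular,
$$h_t=\frac{J^*}{\rho^*}\int q(V)\,(Q^{t-1}\Phi)'(\mu V+J^*)\,dp^*=O(\lambda^t).$$

Telescoping Eq. (3) gives
$$\int g\,d(p[t]-p^*)=\int g_t\,d(p[0]-p^*)+\sum_{s=0}^{t-1}\int q(V)\big[g_{t-1-s}(\mu V+J[s])-g_{t-1-s}(\mu V+J^*)\big]\,dp[s].$$
Let $\delta$ be the distance of the initial network state from the stationary one, and choose one $\lambda$ for all populations. Taking the supremum over $|g'|\le1$, we obtain
$$\|p_a[t]-p_a^*\|\lesssim\lambda^t\delta+\sum_{s=0}^{t-1}\lambda^{t-s}|\beta_a[s]|.\tag{20}$$
Taking $g=\Phi$ and using Taylor's formula, we obtain
$$x_a[t]=\sum_{s=0}^{t-1}h_{a,t-s}\,\beta_a[s]+R_a[t],$$
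$$|R_a[t]|\lesssim\lambda^t\delta+\sum_{s=0}^{t-1}\lambda^{t-s}|\beta_a[s]|\,\big(|\beta_a[s]|+\|p_a[s]-p_a^*\|\big).$$

Insert Eq. (10) in the linear term. Activities at negative times contribute $O(\lambda^t\delta)$, which we include in $R$. The generating functions then satisfy $x=(1-\mathcal M)^{-1}R$, with $\mathcal M$ as in Eq. (16). By Proposition 1, the inverse is analytic on a disc of radius larger than $1$. Its coefficients are therefore $O(\gamma_0^t)$ for some $\gamma_0\in(\lambda,1)$.

Fix $\gamma\in(\gamma_0,1)$ and set
$$E_t=\delta+\max_{a,\;0\le s\le t}\gamma^{-s}|x_a[s]|.$$
For $s<t$, both $|\beta_a[s]|$ and $\|p_a[s]-p_a^*\|$ are $O(E_{t-1}\gamma^s)$. Hence $|R_a[s]|\lesssim(\delta+E_{t-1}^2)\gamma^s$ for $s\le t$. It follows that, for a constant $c$,
$$E_0\le c\delta,\qquad E_t\le c(\delta+E_{t-1}^2).$$
If $4c^2\delta\le1$, induction gives $E_t\le2c\delta$ for all $t$. By Eq. (20), the whole state is then within $O(\delta\gamma^t)$ of the stationary state. ∎

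## Appendix B. Persistence of activity for $\mu>0$

Assume that the network is in the active phase and that $\rho[0]\ne0$. We prove that $\rho_a^->0$ for all $a$. If $I\ne0$, this follows from Eq. (6) and irreducibility.

Let $I=0$ and $\Lambda>1-\mu$. By Eq. (6), all activities are eventually positive, and $\rho_a[t+1]\ge c_0\rho_a[t]$ with $c_0=\mu q(L)^2$.

By Eq. (1), $\rho_a[t]$ is the expectation of the potential on the event that the neuron does not fire at time $t$. The input $J_a[t-k]$ contributes $\mu^{k-1}J_a[t-k]$ on the event that there is no spike in $[t-k,t]$. A union bound gives, for $t\ge r$,
$$\rho_a[t]\ge\Big(1-\sum_{j=0}^r\rho_a[t-j]\Big)\sum_{k=1}^r\mu^{k-1}J_a[t-k].\tag{21}$$

Choose $r$ and $\eta>0$ with $\Lambda G_r(1-(r+1)\eta)\ge1$. Then choose $\epsilon>0$ so small that $\epsilon v_a\le c_0^r\eta$ for all $a$, and that $\rho[s]\ge\epsilon v$ on some window of $r+\bar d$ consecutive positive times. Let $t$ be the next time.

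If $\rho_a[t-j]>\eta$ for some $0\le j\le r$, then $\rho_a[t]\ge c_0^r\eta\ge\epsilon v_a$. Otherwise, Eq. (21) gives
$$\rho_a[t]\ge(1-(r+1)\eta)\,G_r\Lambda\,\epsilon v_a\ge\epsilon v_a.$$
By induction, $\rho[t]\ge\epsilon v$ at all later times. ∎
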